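# Approximate Common Divisors and Additive High-Multiplicity Scheduling on Identical Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** The balancing lemma for scheduling on identical machines bounds the structure of an optimal schedule in terms of the largest processing time $p_{\max}$, so it says little when the numbers are large. We ask what an instance must look like if its machine loads cannot be brought within $\varepsilon p_{\max}$ of each other. The answer is that its processing times have an approximate common divisor. For $0<\varepsilon\le 1/2$ and the problems $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$, we show:

- If every schedule has envy above $\varepsilon p_{\max}$, there are a unit $g=\Omega(\varepsilon p_{\max}/\log(1/\varepsilon))$ with $g\le p_{\max}$ and an optimal schedule with the following property. On every machine, the distances from the processing times to the nearest multiples of $g$ add up to $O(g\log^3(1/\varepsilon))$. This bound is independent of the numbers of jobs, job types and machines.
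- Every instance can be solved with additive error $\varepsilon p_{\max}$ in deterministic time $2^{O(\varepsilon^{-1}\log^8(1/\varepsilon))}+\langle I\rangle^{O(1)}$, where $\langle I\rangle$ is the length of the high-multiplicity encoding.

The previous efficient additive scheme is doubly exponential in $1/\varepsilon$ and takes explicitly listed jobs and machines. For the makespan, a known lower bound excludes an exponent $(1/\varepsilon)^{1-\gamma}$ for every constant $\gamma>0$, unless the ETH fails.

## 1 Introduction

A greedy algorithm distributes jobs on identical machines so that any two loads differ by at most the largest processing time $p_{\max}$. The difficulty of minimizing the makespan $C_{\max}$, maximizing the minimum load $C_{\min}$, or minimizing the envy $C_{\mathrm{envy}}=C_{\max}-C_{\min}$ therefore lies below the scale $p_{\max}$. This is especially visible in the high-multiplicity setting, where a machine may receive exponentially many jobs and the greedy schedule already has a tiny relative error.

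Jansen, Kahler and Zwanger [13] approach these problems through the balancing lemma of Govzmann et al. It states that some optimal schedule splits every job type evenly, up to $p_{\max}$ jobs per machine. They use it for exact algorithms, and also to obtain additive error $\varepsilon p_{\max}$ in time $(mp_{\max})^{O(1/\varepsilon)}$ on $m$ machines. In the second application the error guarantee is invariant under scaling, while the lemma is not. One would like a structural statement that depends on $\varepsilon$ alone.

Such a statement cannot be about even splits. Take two machines, $K$ jobs of size $K+1$ and $K+1$ jobs of size $K$. If both loads are within $\varepsilon K$ of the average, then one machine has all but $\varepsilon K$ of the larger jobs. However, this instance is special: rounding all its jobs to multiples of $K$ changes the total load by only $K$. This suggests the following question.

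> If the loads of an instance cannot be balanced up to $\varepsilon p_{\max}$, must the processing times be close to the multiples of a single number? Can their rounding errors then be spread evenly over the machines without losing optimality?

**Our Contributions.** We answer both parts positively, up to logarithmic factors, and derive an algorithm. Three tools are involved.

The first tool (Section 3) shows that a job set without an approximate common divisor can be split among the machines with nearly prescribed loads. It gives the following result.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1/2$. If every schedule on $m$ identical machines has envy above $\varepsilon p_{\max}$, then there is a $g\in[\varepsilon p_{\max}/C,\;p_{\max}]$ with*
$$\sum_{\text{jobs }j}\operatorname{dist}(p_j,g\mathbb Z)\le C\,m\,g\log^2(1/\varepsilon).$$

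The factor $\log^2(1/\varepsilon)$ cannot be replaced by $o(\log(1/\varepsilon))$; see Appendix A.

Theorem 1 controls only the average machine. The second tool (Section 4) shows that $O(\log(1/\varepsilon))$ machines of a schedule suffice to test whether a unit fits all machines. This leads to a scale-free counterpart of the balancing lemma.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $0<\varepsilon\le1/2$ and each of the problems $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$. Every instance has an optimal schedule $J_1,\dots,J_m$ with at least one of these properties:*

1. *Its envy is at most $\varepsilon p_{\max}$.*
2. *There is a $g$ with $\varepsilon p_{\max}/(C\log(1/\varepsilon))\le g\le p_{\max}$ such that*
$$\sum_{j\in J_i}\operatorname{dist}(p_j,g\mathbb Z)\le C\,g\log^3(1/\varepsilon)\qquad\text{for every machine }i.$$

Rounding processing times usually conflicts with an additive guarantee, because the errors of the many jobs on a machine accumulate. Under the second property, we can round the *distances to $g\mathbb Z$* instead, since their sum is small. The third tool (Section 5) turns this into a configuration program of dimension nearly linear in $1/\varepsilon$.

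**Theorem 3.** *Given $0<\varepsilon\le1/2$ and an instance $I$ on identical machines in high-multiplicity encoding, one can compute in deterministic time*
$$2^{O(\varepsilon^{-1}\log^8(1/\varepsilon))}+\langle I\rangle^{O(1)}$$
*a list of schedules with the following property. For every schedule $\pi$, some schedule on the list has all its loads in*
$$\bigl[C_{\min}(\pi)-\varepsilon p_{\max}/2,\;\;C_{\max}(\pi)+\varepsilon p_{\max}/2\bigr].$$
*In particular, $P||\{C_{\max},C_{\min},C_{\mathrm{envy}}\}$ can be solved with additive error $\varepsilon p_{\max}$ in this time.*

Unless the ETH fails, no additive scheme for $P||C_{\max}$ runs in time $2^{O((1/\varepsilon)^{1-\gamma})}\langle I\rangle^{O(1)}$ for a constant $\gamma>0$. This is shown in [13], using a reduction of Chen, Jansen and Zhang [4]. So for the makespan, the power of $1/\varepsilon$ in our exponent is optimal under the ETH.

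**Related Work.** Buchem, Rohwedder, Vredeveld and Wiese [2] introduced additive schemes for these problems. Jansen, Ohnesorge and Schumacher [15] recently gave the first efficient one. The table compares the known schemes with error $\varepsilon p_{\max}$, where $n$ is the number of jobs. Polynomial factors in the input length are omitted.

| Scheme | Running time | Input |
|---|---|---|
| Buchem et al. [2] | $m^2n^{O(1/\varepsilon)}$ | explicit lists |
| Jansen, Kahler, Zwanger [13] | $(mp_{\max})^{O(1/\varepsilon)}$ | high multiplicity |
| Jansen, Ohnesorge, Schumacher [15] | $2^{2^{O(1/\varepsilon)}}$ | explicit lists |
| Theorem 3 | $2^{O(\varepsilon^{-1}\log^8(1/\varepsilon))}$ | high multiplicity |

The scheme of [15] also handles uniform machines with few speeds, which we do not treat. It builds on the fixed-parameter algorithm of Koana and Kumabe [17] for high-multiplicity bin packing, a problem previously shown to be polynomial for a fixed number of types by Goemans and Rothvoss [11]. For the weaker error $\varepsilon\,\mathrm{OPT}$ on the makespan, nearly linear exponents are known since Jansen, Klein and Verschae [14]; Jansen [12] achieves $O(\varepsilon^{-1}\log(1/\varepsilon))$. A first balancing result is due to Mnich and Wiese [19].

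That gaps in subset sums force arithmetic structure is a classical theme. Examples are results on incomplete sets modulo a prime [7, 20], almost divisors in dense subset sum [1, 10], the least common denominator in Littlewood–Offord theory [23], and a recent inverse theorem for short sums in cyclic groups [5]. Our setting has real sizes, arbitrary multiplicities and arbitrarily many parts, and we need a bound for each part of an optimal partition.

Several ingredients of our proofs are borrowed:

- The growth function in Lemma 3 goes back to Erdős and Heilbronn [9] and Olson [21]. Conlon, Fox and Pham [6] combine such growth arguments with random sampling.
- The summation of tail bounds in Lemma 3 is the argument of Stein and Weiss [24].
- Lemma 5 is similar in spirit to Chang's lemma [3].
- Section 5 uses counting modulo a pivot, as in Rohwedder [22], and the sparsification of configurations from [14].

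## 2 Preliminaries

An instance has $d$ job types with processing times $p_j$ and multiplicities $n_j$, and a number $m$ of machines. All these numbers are positive integers written in binary. Sets of jobs contain individual jobs, and $p(A)$ is the total processing time, or *load*, of a set $A$. A schedule is a partition $J_1,\dots,J_m$ of the jobs. Our algorithms store it as a list of *runs*, which are intervals of consecutive machines with identical contents.

We always rescale time so that $p_{\max}=1$. We write $\log$ for the binary logarithm, $\|x\|$ for the distance from $x\in\mathbb R$ to $\mathbb Z$, and $|\Sigma|$ for the Lebesgue measure of $\Sigma\subseteq\mathbb R$.

**Rich Job Sets.** Throughout, $N$ is a power of two that exceeds a sufficiently large absolute constant. We put
$$\lambda=\log N,\qquad \delta=\frac1{4N},\qquad \omega=\frac{20}N .$$
A job set is *proper* if all its processing times lie in $[\delta,1]$. For a job set $A$ and $\xi\in\mathbb R$, let
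$$W_A(\xi)=\sum_{j\in A}\|\xi p_j\|.$$
For $g=1/\xi>0$ we have $gW_A(\xi)=\sum_{j\in A}\operatorname{dist}(p_j,g\mathbb Z)$. The function $W_A$ is even and subadditive, and $W_A(\xi)\le|\xi|\,p(A)$. In particular, it is $p(A)$-Lipschitz. We abbreviate $W_{J_i}$ by $W_i$.

**Definition 1.** A job set $A$ is *$\tau$-rich* if $W_A(\xi)\ge\tau$ for all $\xi\in[1,N]$.

A $\tau$-rich set has load at least $\tau$, as one sees by taking $\xi=1$.

Jobs smaller than $\delta$ can be glued into *bundles* of size in $[\delta,2\delta)$, with a leftover of load less than $\delta$. For $\xi\in[1,N]$ we have $2\delta\xi\le1/2$. Hence a bundle contributes to $W_A(\xi)$ exactly what its jobs contribute, and the leftover contributes at most $1/4$.

**Rounding.** The following standard lemma is proved in Appendix A.

**Lemma 1.** *Let $x_1,\dots,x_m\in\mathbb Q^d_{\ge0}$ be given as runs and have an integral sum. In polynomial time, one can compute $y_1,\dots,y_m\in\mathbb Z^d_{\ge0}$ with the same sum, such that every prefix sum of $y_i$ equals the corresponding prefix sum of $x_i$, rounded up or down. In particular, for all $f\in\mathbb R^d$,*
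$$|f^T(y_i-x_i)|\le|f_d|+\sum_{j<d}|f_j-f_{j+1}|.$$

If the job types are sorted by decreasing size, this rounding changes each load by at most the largest size involved.

**Integer Programming.** We use two known results.

**Theorem 4 (Eisenbrand and Shmonin [8]).** *Let $X\subset\mathbb Z^D$ be finite, with entries of absolute value at most $M\ge 1$. Every nonnegative integer combination of $X$ is a nonnegative integer combination of at most $2D\log(4DM)$ elements of $X$.*

**Theorem 5 (Lenstra [18], Kannan [16]).** *For a rational mixed-integer linear program (MILP) with $s$ integer variables, one can find a feasible solution or certify infeasibility in time $s^{O(s)}$ times a polynomial in the encoding length.*

## 3 Tool 1: Splitting Rich Job Sets

We show that a sufficiently rich set can be divided into parts of nearly prescribed loads. The bounds must not depend on the number of jobs, which requires some care in each step. We begin by showing that richness survives random sampling.

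Let $A_\theta$ denote a random subset of $A$ that contains each job independently with probability $\theta$.

**Lemma 2.** *There is a constant $c_1$ such that the following holds. If $A$ is proper and $\tau$-rich, and $\theta\in(0,1]$ satisfies $\theta\tau\ge c_1\lambda$, then $A_\theta$ is $(\theta\tau/4)$-rich with probability at least $9/10$.*

*Proof.* Let $n=|A|$. We cover $[1,N]$ by $O(N^2)$ intervals $K$ that satisfy
$$\sum_{j\in A}\min_{\xi\in K}\|\xi p_j\|\ge\tau/2. \tag{1}$$
For $\xi\in[1,N]$ we have $\|\xi p_j\|=p_j\min_{0\le k\le N}|\xi-k/p_j|$. Sort the $(N+1)n$ numbers $k/p_j$, with repetitions, and mark every $\lceil n/2\rceil$-th one. There are at most $2(N+1)$ marks. Put $h=\tau/(n\delta)$.

Consider a connected component of the real line with the marks removed. At least $n/2$ jobs have none of their numbers $k/p_j$ in it. The points of this component that lie in $[1,N]$ and have distance at least $h$ from all marks form an interval. On that interval, each of these jobs satisfies $\|\xi p_j\|\ge\delta h$. This gives (1).

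The remaining points are within $h$ of a mark. Cut each such neighborhood into $4/\delta=16N$ intervals of length $\tau/(2n)$, and intersect them with $[1,N]$. On such an interval, each $\|\xi p_j\|$ varies by at most $\tau/(2n)$. So (1) follows from richness.

Now fix $K$ and restrict the sum in (1) to $A_\theta$. The result is a sum of independent $[0,1]$-valued variables with mean at least $\theta\tau/2$. By the Chernoff bound, it is below $\theta\tau/4$ with probability at most $e^{-\theta\tau/16}$. A union bound over the intervals finishes the proof. ∎

The next lemma produces a good value of $\xi$ from a set that has gaps but is hardly moved by the processing times.

**Lemma 3.** *Let $\Sigma\ne\emptyset$ be a finite union of closed intervals of length $\omega$. Suppose that $|\Sigma\cap K|\le3/4$ for every interval $K$ of length $1$. Define*
$$\psi(x)=\frac{|(\Sigma+x)\setminus\Sigma|}{|\Sigma|}.$$
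*For every nonempty proper job set $A$, there is a $\xi\in[1,N]$ with $W_A(\xi)\le c_2\lambda\sum_{j\in A}\psi(p_j)$, where $c_2$ is an absolute constant.*

*Proof.* The function $\psi$ is even and subadditive, takes values in $[0,1]$, and is positive for $x\neq0$. Since $\Sigma$ has at most $|\Sigma|/\omega$ components, $\psi(x)\le|x|/\omega$.

Use the Fourier transform $\hat f(y)=\int f(x)e^{-2\pi ixy}dx$. By Plancherel's theorem, $|\widehat{1_\Sigma}|^2/|\Sigma|$ is a probability density. If $X$ is the absolute value of a random variable with this density, then
$$\psi(x)=\mathbb E\,[1-\cos(2\pi Xx)]. \tag{2}$$

*Step 1: the range of $X$.* Average (2) over $x\in[0,1/N]$. This gives
$$\mathbb E\left[1-\frac{\sin(2\pi X/N)}{2\pi X/N}\right]\le\frac1{2N\omega}=\frac1{40}.$$
The integrand is nonnegative, and it is at least $1/2$ when $X>N$. Hence $\Pr[X>N]\le1/20$.

For every interval $K$ of length $1$,
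$$\int_K(1-\psi(x))\,dx=\frac1{|\Sigma|}\int_\Sigma|\Sigma\cap(y-K)|\,dy\le\frac34 .$$
The function $\max\{0,1-|x|\}$ is an average of indicators of such intervals. Integrating $1-\psi$ against it yields $\mathbb E[(\sin(\pi X)/(\pi X))^2]\le3/4$. This integrand exceeds $15/16$ when $X\le1/8$, so $\Pr[X\le1/8]\le4/5$. Altogether,
$$\Pr[1/8<X\le N]\ge3/20. \tag{3}$$

*Step 2: a tail bound.* For all $x\in\mathbb R$ and $t>0$, we claim that
$$\Pr[\|Xx\|\ge t]\le2\psi(x)/t. \tag{4}$$
We may assume $t\le1/2$. Let $\ell=\lceil1/t\rceil$. If $\|y\|\ge t$, the geometric sum formula gives $|\sum_{k=1}^\ell\cos(2\pi ky)|\le1/(2t)\le\ell/2$. By (2) and subadditivity,
$$\tfrac12\Pr[\|Xx\|\ge t]\le\frac1\ell\sum_{k=1}^\ell\psi(kx)\le\frac{\ell+1}2\,\psi(x).$$
Since $\ell+1\le2/t$, this proves (4).

*Step 3: reduction to $O(N)$ terms.* Let $\Psi=\sum_{j\in A}\psi(p_j)$. Split $A$ into at most $2N$ nonempty classes $A_c$, such that sizes in one class differ by at most $1/(2N)$. Let $a_c$ be a size in $A_c$ that minimizes $\psi$. For $j\in A_c$ put $x_j=|p_j-a_c|$, and let $\sigma=\sum_jx_j$. Define
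$$f_c=|A_c|\cdot\|Xa_c\|,\qquad f_0=\sigma X\cdot 1_{\{X\le N\}} .$$
If $X\le N$, then $W_A(X)\le f_0+\sum_cf_c$. By (4), we have $\Pr[f_c\ge t]\le2|A_c|\psi(a_c)/t$, and these numerators add up to at most $2\Psi$.

Suppose $\sigma>0$. Since $\psi(x_j)\le2\psi(p_j)$ for all $j$, some $x=x_j>0$ satisfies $\psi(x)/x\le2\Psi/\sigma$. For $X\le N$ we have $Xx=\|Xx\|$. So (4) gives
$$\Pr[f_0\ge t]\le\Pr[\|Xx\|\ge tx/\sigma]\le4\Psi/t.$$
This bound is trivial for $\sigma=0$.

*Step 4: summation.* We now have $M\le2N+1$ nonnegative variables $f$ with $\Pr[f\ge t]\le\gamma_f/t$ and $\sum_f\gamma_f\le\Gamma:=6\Psi$. With probability at least $19/20$, none of them exceeds $20\Gamma$. Moreover,
$$\mathbb E\min\{f,20\Gamma\}\le\frac\Gamma M+\int_{\Gamma/M}^{20\Gamma}\frac{\gamma_f}t\,dt=\frac\Gamma M+\gamma_f\ln(20M).$$
By Markov's inequality, the truncated variables add up to at most $20\Gamma(1+\ln(20M))$ with probability at least $19/20$.

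Together with (3), this yields a value $X\in(1/8,N]$ with $W_A(X)=O(\lambda\Psi)$. A multiple $kX$ with $k\in\{1,\dots,8\}$ lies in $[1,N]$, and $W_A(kX)\le8W_A(X)$. ∎

For a job set $B$, let $\Sigma(B)$ be the union of the closed intervals of length $\omega$ centered at the subset sums of $B$. Put
$$\kappa=c_3\lambda^2,$$
where $c_3\ge 2c_1$ is a sufficiently large integer constant.

**Lemma 4.** *If $A$ is proper and $\kappa$-rich, then $|\Sigma(A)\cap K|>3/4$ for some interval $K$ of length $1$. If $F$ is the union of two disjoint such sets, then there is a closed interval of length $1$ whose points are all within $\omega$ of subset sums of $F$.*

*Proof.* Suppose the first claim fails. Then Lemma 3 applies to $\Sigma(B)$ for every $B\subseteq A$. Write $\psi_B$ for the corresponding function. For $j\notin B$,
$$|\Sigma(B\cup\{j\})|=|\Sigma(B)|\,(1+\psi_B(p_j)).$$
Also $\delta(|B|+1)\le|\Sigma(B)|\le|B|+1$, where the lower bound comes from the prefix sums of $B$.

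Let $n=|A|$ and $\Phi(\theta)=\mathbb E\ln|\Sigma(A_\theta)|$. Clearly $\Phi(1/2)\le\ln(n+1)$. The binomial distribution satisfies $\mathbb E[1/(|A_\theta|+1)]\le1/(\theta(n+1))$. So Jensen's inequality gives $\Phi(1/4)\ge\ln(\delta(n+1)/4)$. Hence $\Phi(1/2)-\Phi(1/4)\le\ln(16N)$, and some $\theta\in[1/4,1/2]$ has $\Phi'(\theta)\le4\ln(16N)$.

Differentiating the polynomial $\Phi$ one job at a time gives
$$\Phi'(\theta)=\frac1{1-\theta}\,\mathbb E\sum_{j\in A\setminus A_\theta}\ln\bigl(1+\psi_{A_\theta}(p_j)\bigr)\ge\frac12\,\mathbb E\sum_{j\in A\setminus A_\theta}\psi_{A_\theta}(p_j).$$
Thus the last sum is at most $16\ln(16N)$ with probability at least $1/2$. By Lemma 2, the set $A\setminus A_\theta$ is $(\kappa/8)$-rich with probability at least $9/10$. Fix an outcome in which both events occur. Lemma 3, applied to $\Sigma(A_\theta)$ and the jobs $A\setminus A_\theta$, gives $\kappa/8\le16c_2\lambda\ln(16N)$. This is false for large $c_3$.

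For the second claim, let $F=A\cup A'$, and let $K,K'$ be the intervals given by the first claim. Take any $y$ within $1/2$ of the sum of their midpoints. Then $K\cap(y-K')$ has length at least $1/2$. Each of $\Sigma(A)$ and $y-\Sigma(A')$ misses less than $1/4$ of it, so they intersect. Therefore $y\in\Sigma(A)+\Sigma(A')$. ∎

**Proposition 1.** *Let $k\ge1$ and $\kappa'\ge\kappa$, and let $A$ be proper and $(160k\kappa')$-rich. Let $t_1,\dots,t_k\ge p(A)/(2k)$ have sum $p(A)$. Then $A$ can be partitioned into $\kappa'$-rich sets $A_1,\dots,A_k$ with $|p(A_i)-t_i|\le2\omega$ for all $i$.*

*Proof.* Assign each job independently and uniformly to one of $40k$ parts. By Lemma 2, some outcome has at least $36k$ parts that are $\kappa'$-rich. At most $20k$ parts have load above $b:=p(A)/(20k)$. So there are at least $3k$ disjoint $\kappa'$-rich sets of load at most $b$. Note that $b\ge8$ and $t_i\ge10b$.

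Reserve one such set $R_i$ for each $i\le k$, and a union $F_i$ of two further ones for each $i<k$. Put $F_0=\emptyset$, and call all unreserved jobs *free*. Let $K_i\subseteq[-\omega,2b+\omega]$ be the interval that Lemma 4 provides for $F_i$. Its right endpoint is positive.

We build $A_1,\dots,A_{k-1}$ in order, so that $p(A_1\cup\dots\cup A_i)$ is within $\omega$ of $t_1+\dots+t_i$. Start $A_i$ with $R_i$ and the unused jobs of $F_{i-1}$. Consider the deficit
$$y=t_1+\dots+t_i-p(A_1\cup\dots\cup A_i).$$
At this point $y\ge7b-\omega$, so $y$ lies above $K_i$.

As long as $y$ lies above $K_i$, the unassigned jobs have load $y+t_{i+1}+\dots+t_k>10b(k-i)$. The reserved ones among them have load at most $3b(k-i)$. So a free job is available, and we add it to $A_i$. Each addition decreases $y$ by at most $1$, so eventually $y\in K_i$. We then add a subset of $F_i$ whose load is within $\omega$ of $y$.

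Finally, $A_k$ receives all remaining jobs. Every $A_i$ contains $R_i$ and is therefore $\kappa'$-rich. Its load error is the difference of two prefix errors, hence at most $2\omega$. ∎

*Proof of Theorem 1.* Choose $N=\Theta(1/\varepsilon)$ with $5\omega\le\varepsilon$. Bundle the small jobs and set the leftover aside. If the resulting proper set were $(160m\kappa)$-rich, Proposition 1 with equal targets would give a schedule of envy at most $4\omega+\delta\le\varepsilon$. Hence, for some $\xi\in[1,N]$, the set $J$ of all original jobs satisfies $W_J(\xi)\le160m\kappa+1/4$. Take $g=1/\xi$. ∎

## 4 Tool 2: One Unit for All Machines

Different groups of machines might fit different units. The next lemma shows that if no unit fits all machines, then logarithmically many machines already witness this.

**Lemma 5.** *There is an integer $r=O(\lambda)$, depending only on $N$, such that the following holds for all $\tau\ge6$. Let $J_1,\dots,J_m$ be disjoint proper job sets whose loads differ by at most $6$. Then at least one of these statements is true:*

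- *(a) Some $\xi\in[1,N]$ satisfies $W_i(\xi)\le2\tau$ for all $i$.*
- *(b) All loads exceed $\tau$, and the union of at most $r$ of the sets is $\tau$-rich.*

*Proof.* Let $H$ be the largest load. If $H\le2\tau$, then (a) holds with $\xi=1$. Otherwise all loads lie in $[H/2,H]$ and exceed $\tau$. For a nonempty set $S$ of machines, put
$$W_S=\sum_{i\in S}W_i,\qquad Z_S=\int_{\mathbb R}\exp\left(-\frac{W_S(\zeta)}\tau-\frac{|\zeta|}N\right)d\zeta .$$
From $W_S(\zeta)\le|S|H|\zeta|$ and $1/N\le H/\tau$, we get $Z_S\ge\tau/(|S|H)$.

Next we bound $Z_{\{1\}}$ from above. Let $n=|J_1|\ge H/2$. By convexity, $e^{-W_1(\zeta)/\tau}$ is at most the average of $e^{-n\|\zeta p_j\|/\tau}$ over $j\in J_1$. Over one period of length $1/p_j$, the latter function has integral at most $2\tau/(np_j)$. Summing over the periods gives
$$\int_{\mathbb R}e^{-n\|\zeta p_j\|/\tau-|\zeta|/N}d\zeta\le\frac{4\tau}{np_j}\sum_{k\ge0}e^{-k/(p_jN)}\le\frac{4\tau}n\Bigl(\frac1{p_j}+N\Bigr)\le\frac{40N\tau}H.$$
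Hence $Z_{\{1\}}/Z_S\le40N|S|$ for every nonempty $S$.

Start with $S=\{1\}$. While some machine $i\notin S$ has $Z_{S\cup\{i\}}\le0.99\,Z_S$, add it to $S$. Throughout, $(100/99)^{|S|-1}\le40N|S|$. So the process ends with $|S|\le r$ for some $r=O(\lambda)$ that depends only on $N$.

If the jobs of $S$ are $\tau$-rich, then (b) holds. Otherwise, choose $\xi\in[1,N]$ with $W_S(\xi)\le\tau$. We show that $\xi$ satisfies (a). This is clear for machines in $S$, so let $i\notin S$.

Let $\nu$ be the probability measure whose density is proportional to the integrand of $Z_S$. Since the process has ended, $\mathbb E_\nu[e^{-W_i/\tau}]>0.99$. Therefore
$$\nu\{\zeta:W_i(\zeta)>\tau\}<\frac{0.01}{1-1/e}<\frac1{60}.$$
By subadditivity, translation by $\xi$ changes the density of $\nu$ by a factor of at most $\exp(W_S(\xi)/\tau+\xi/N)\le e^2<8$. Hence $\nu\{\zeta:W_i(\zeta+\xi)>\tau\}<8/60$. So some $\zeta$ satisfies both $W_i(\zeta)\le\tau$ and $W_i(\zeta+\xi)\le\tau$. It follows that $W_i(\xi)\le2\tau$. ∎

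From now on, we fix
$$\kappa^*=320\kappa,\qquad\tau=160(r+2)\kappa^*=O(\lambda^3),\qquad\alpha_0=2\omega(r+1)=O(\lambda/N).$$
As $N$ is large, we have $3\omega+\alpha_0\le1$.

*Proof of Theorem 2.* Choose $N=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ with $2\omega(r+2)\le\varepsilon$. Among the optimal schedules, choose one of minimum envy. Subject to this, minimize the number of machines whose load equals $C_{\min}$ or $C_{\max}$. This choice has the following consequence:

> (∗) No group that contains a most loaded and a least loaded machine can redistribute its jobs so that all its loads lie strictly between $C_{\min}$ and $C_{\max}$.

Assume that the envy exceeds $\varepsilon$. It is at most $1$, since otherwise moving a single job would contradict (∗). Bundle the small jobs on each machine $i$, and set aside a leftover of load $o_i<\delta$. Apply Lemma 5 to the resulting proper sets.

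In case (a), the original jobs satisfy $W_i(\xi)\le2\tau+1/4$ for all $i$. So $g=1/\xi$ has the second property of the theorem.

In case (b), add a most loaded and a least loaded machine to the rich group. The group now has $k\le r+2$ machines. Let $t$ be their average load, including leftovers. Its distance from both $C_{\min}$ and $C_{\max}$ is more than $\varepsilon/k\ge2\omega$. Apply Proposition 1 with targets $t-o_i\ge t/2$, keeping the leftovers in place. All loads in the group end up within $2\omega$ of $t$, which contradicts (∗). ∎

For the algorithm, we need a variant that also covers well-balanced schedules and approximately preserves each individual load.

**Proposition 2.** *Let $J$ be proper and not $(m\kappa^*)$-rich, and let $L=p(J)/m$. Consider a schedule with loads $t_i\in[L-2,L+2]$. Then there are a schedule $J_1,\dots,J_m$ and a $\xi\in[1,N]$ such that*
$$|p(J_i)-t_i|\le\alpha_0\quad\text{and}\quad W_i(\xi)\le2\tau\qquad\text{for all }i.$$

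*Proof.* Consider the schedules that satisfy $|p(J_i)-t_i|\le\alpha_0$ for all $i$, and $p(J_i)=t_i$ whenever $J_i$ is not $\kappa^*$-rich. The given schedule is one of them. Choose one with as many $\kappa^*$-rich machines as possible. Some machine $i_0$ is not $\kappa^*$-rich, because $J$ is not $(m\kappa^*)$-rich.

Apply Lemma 5. In case (a) we are done. In case (b), add $i_0$ to the rich group, which then has $k\le r+1$ machines. Let $\bar e$ be the average of $p(J_i)-t_i$ over the group. Machine $i_0$ contributes zero to this average, so
$$|\bar e|\le\alpha_0(k-1)/k\le\alpha_0-2\omega.$$
All loads and all numbers $t_i+\bar e$ lie in $[L-3,L+3]$, and $L>\tau\ge9$. So Proposition 1 applies to the group, with $\kappa'=\kappa^*$ and targets $t_i+\bar e$. The new errors are at most $\alpha_0$. All machines of the group, including $i_0$, are now $\kappa^*$-rich. This contradicts the choice of the schedule. ∎

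## 5 Tool 3: A Small Configuration Program

Let $J$ be a proper job set with average load $L=p(J)/m$. A *profile* is a vector $\mu=(\mu_{-N},\dots,\mu_N)$ with entries in $\{0,\dots,m\}$. A schedule *fits $\mu$ with error $\alpha$* if its machines can be labeled with integers $k\in[-N,N]$ such that

- each label $k$ is used at most $\mu_k$ times, and
- every machine with label $k$ has load within $\alpha$ of $L+k/N$.

**Proposition 3.** *Suppose that $J$ is proper and not $(m\kappa^*)$-rich. Given a profile $\mu$, an algorithm with running time $2^{O(N\lambda^7)}\langle I\rangle^{O(1)}$ either fails or returns a labeled schedule that fits $\mu$ with error $O(\lambda/N)$. It does not fail if some schedule fits $\mu$ with error $3\omega$.*

We put $\alpha=3\omega+\alpha_0\le1$ and $T=2\tau+1$. As $N$ is large, $T\le N-1$. Until the proof of Proposition 3, we assume that a rational $\xi\in[1,N]$ is given.

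**Weights and Deviations.** Write $\xi p_j=q_j+e_j$, where $q_j=\lfloor\xi p_j+1/2\rfloor$. We call $q_j\in\{0,\dots,N\}$ the *weight* and $e_j$ the *deviation* of job $j$. Note that $|e_j|=\|\xi p_j\|$. Put $\Lambda=\xi L$ and $\beta=\xi/N\in[1/N,1]$.

We distinguish two cases:

- The instance is *short* if $L\le N^{10}$. We then set $\eta=N^{-13}$.
- Otherwise it is *long*, and we set $\eta=N^{-4}$.

A job is *regular* if $|e_j|<\eta$. Since $\xi p_j\ge\delta>\eta$, regular jobs have positive weight. For a regular job, let $\tilde e_j=0$. For an irregular job, obtain $\tilde e_j$ by truncating $e_j$ to its leading $\lceil\log(T/\beta)\rceil+1$ binary digits. Then $\tilde e_j$ is an integer multiple of $\eta/(2N^2)$, and
$$\eta\le|\tilde e_j|\le|e_j|,\qquad|e_j-\tilde e_j|\le(\beta/T)\,|\tilde e_j|.$$

The *kind* of a job is the pair $(q_j,\tilde e_j)$. There are $O(\xi)$ possible weights and $O(\lambda T/\beta)$ possible rounded deviations. So there are $O(NT\lambda)$ kinds. Let $n(t)$ be the number of jobs of kind $t$. We identify the regular kind $(q,0)$ with its weight $q$. In a long instance, the *pivot* is a weight $a\in\{1,\dots,N\}$ that maximizes $n(a)$.

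**Configurations.** A *configuration* is an integer tuple $(c,Q,h,k)$. Here $c\ge0$ is indexed by the kinds, $|h|\le T/\beta+1$, and $|k|\le N$. The intended meaning is as follows. The machine has label $k$ and total weight $Q$. The vector $c$ counts its *listed* jobs. Its other jobs, the *bulk*, are regular and have total deviation about $h\beta$. We require:

- **(C1)** $\sum_t|\tilde e_t|c_t\le T$ and $\sum_{t\text{ regular}}c_t\le\beta/\eta$.
- **(C2)** $|Q+\tilde e^Tc+h\beta-\xi(L+k/N)|\le\xi\alpha+3\beta$.
- **(C3)** In a short instance, $Q=q^Tc$ and $h=0$. In a long instance, $Q\equiv q^Tc\pmod a$.

By (C1), every job set with kind vector $c$ satisfies
$$\Bigl|\sum_je_j-\tilde e^Tc\Bigr|\le2\beta. \tag{5}$$
Furthermore, $\|c\|_1\le N/\eta$ and $|Q-\Lambda|\le5N$. In a long instance, the bulk weight $Q-q^Tc$ is therefore within $V:=2N^6$ of $\Lambda$.

Consider a family of configurations $(c_i,Q_i,h_i,k_i)$. Let $C=\sum_ic_i$, let $m_h$ be the number of members with $h_i=h$, and let $m'_k$ be the number with $k_i=k$. The family is *valid* if it satisfies:

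- **(G1)** $\sum_km'_k=m$, $m'_k\le\mu_k$ for all $k$, and $\sum_iQ_i$ equals the total weight of all jobs.
- **(G2)** In a short instance, $C_t=n(t)$ for all kinds $t$. In a long instance, $C_t=n(t)$ for all irregular kinds, $C_a=0$, and $a$ divides $n(q)-C_q$ for every regular kind $q\ne a$.
- **(G3)** In a long instance, there are real vectors $x_h\ge0$, indexed by the regular job types, such that for all $j$, $q$ and $h$,
$$\sum_hx_{hj}\le n_j,\qquad\sum_h\sum_{j:\,q_j=q}x_{hj}=n(q)-C_q,$$
$$|e^Tx_h-m_hh\beta|\le m_h\beta,\qquad|q^Tx_h-m_h\Lambda|\le m_hV.$$

Condition (G3) assigns the bulk fractionally and prescribes its weight on a machine only roughly. Lemma 7 will restore the exact weights.

**Lemma 6.** *If some schedule fits $\mu$ with error $\alpha$ and has $W_i(\xi)\le T$ for all $i$, then a valid family exists.*

*Proof.* In a short instance, list all jobs. A machine has at most $4N(N^{10}+2)\le\beta/\eta$ of them.

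In a long instance, list all irregular jobs. In addition, on each machine and for each $q\ne a$, list fewer than $a$ regular jobs of weight $q$, so that the number of unlisted ones is divisible by $a$. This lists at most $N^2\le\beta/\eta$ regular jobs per machine. It also makes the bulk weight divisible by $a$.

Let $Q_i$ be the total weight on machine $i$ and $k_i$ its label. Let $h_i\beta$ be a multiple of $\beta$ nearest to its bulk deviation. Then (C1) and (C3) hold, and (C2) follows from (5). Conditions (G1) and (G2) hold by construction. For (G3), let $x_h$ count the bulk jobs on the machines with $h_i=h$. ∎

**Lemma 7.** *Given a valid family as runs, together with the vectors $x_h$ in a long instance, one can compute in polynomial time a labeled schedule that fits $\mu$ with error $\alpha+8/N$.*

*Proof.* In a short instance, hand out the jobs according to the vectors $c_i$, and use (5) and (C2).

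Now consider a long instance. Let $b_i=Q_i-q^Tc_i$, which is a multiple of $a$. We construct for every machine a bulk of weight exactly $b_i$ and deviation within $3\beta$ of $h_i\beta$.

*Step 1: exact fractional weights.* Put $v_i=x_{h_i}/m_{h_i}$ and $\bar v=\frac1m\sum_iv_i$. If $m_h=0$, then (G3) forces $x_h=0$. Hence $\sum_iv_i=\sum_hx_h$, and (G1)–(G3) give $\sum_ib_i=m\,q^T\bar v$. All of $b_i$, $q^Tv_i$ and $q^T\bar v$ are within $V$ of $\Lambda\ge N^{10}$.

Let $\theta=N^{-3}$ and define
$$w_i=(1-\theta)v_i+\theta_i\bar v,\qquad\theta_i=\frac{b_i-(1-\theta)\,q^Tv_i}{q^T\bar v}.$$
Then $q^Tw_i=b_i$. The $\theta_i$ have average $\theta$, so $\sum_iw_i=\sum_iv_i$. Also
$$|\theta_i-\theta|\le\frac{2V}{\Lambda/2}\le8N^{-4}\le\theta/2,$$
and in particular $w_i\ge0$. Both $|e^Tv_i|$ and $|e^T\bar v|$ are at most $T+2\le2N$. Thus $|e^T(w_i-v_i)|\le5N^{-2}\le\beta$, and $e^Tw_i$ is within $2\beta$ of $h_i\beta$.

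Let $w_i(q)$ be the amount of jobs of weight $q$ in $w_i$. The vector $\bar v$ contains $n(a)/m$ jobs of weight $a$, and at most that many of any other weight. So $\Lambda/2\le q^T\bar v\le N^2n(a)/m$. It follows that
$$w_i(a)\ge\frac\theta2\cdot\frac\Lambda{2N^2}\ge\frac{N^5}4 .$$

*Step 2: integral counts.* By (G2) and (G3), the vectors $(w_i(q)/a)_{q\ne a}$ have an integral sum. Lemma 1 rounds the numbers $w_i(q)$ with $q\ne a$ to nonnegative multiples $y_i(q)$ of $a$. It preserves their totals, and $|y_i(q)-w_i(q)|\le2a$. Define
$$y_i(a)=\frac1a\Bigl(b_i-\sum_{q\ne a}q\,y_i(q)\Bigr).$$
This is an integer within $2N^2$ of $w_i(a)$, so it is positive. We now have $\sum_qq\,y_i(q)=b_i$ for every machine, and $\sum_iy_i(q)=n(q)-C_q$ for every $q$.

*Step 3: integral jobs.* Sort the regular job types by size. Apply Lemma 1 to $w_1,\dots,w_m$ and one further vector, the *pool*, which holds the rest of the regular jobs.

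Jobs of equal weight are consecutive in this order, and their deviations are monotone and lie in $(-\eta,\eta)$. So machine $i$ receives a number of jobs of weight $q$ that is within $2$ of $w_i(q)$. Its deviation is within $4N\eta$ of $e^Tw_i$.

Next, each machine with more than $y_i(q)$ jobs of weight $q$ returns the surplus to the pool. Then each machine with fewer takes the missing jobs from the pool. A machine moves at most $N(2N+2)+2N^2+2\le5N^2$ jobs. So this step changes its deviation by at most $(4N+5N^2)\eta\le\beta$ in total. This completes the bulk.

The pool now contains exactly $C_q$ jobs of each weight $q$. Hand out these jobs and the irregular jobs according to the vectors $c_i$. Machine $i$ then has weight $Q_i$. By (5), its deviation is within $5\beta$ of $\tilde e^Tc_i+h_i\beta$. By (C2), its load is within $(\xi\alpha+8\beta)/\xi=\alpha+8/N$ of $L+k_i/N$.

All steps can be carried out on runs. Handing out jobs of $d$ types to the machines in order creates only $O(d)$ additional runs. ∎

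**Lemma 8.** *In time $2^{O(N\lambda^7)}\langle I\rangle^{O(1)}$, one can find a valid family together with its vectors $x_h$, or decide that none exists.*

*Proof.* Encode a configuration by the integer vector
$$u=(c,\;Q-\lfloor\Lambda\rfloor,\;\mathbf 1_h,\;\mathbf 1_k),$$
where $\mathbf 1_h$ and $\mathbf 1_k$ are unit vectors. Its dimension is $D=O(NT\lambda)=O(N\lambda^4)$, and its entries are bounded by $N^{O(1)}$. Whether a family is valid depends only on the sum $z$ of its vectors.

The conditions (C1)–(C3) involve $c$ only through four linear forms:
$$q^Tc,\qquad\tilde e^Tc,\qquad\sum_t|\tilde e_t|c_t,\qquad\sum_{t\text{ regular}}c_t .$$
On $0/1$-vectors, these forms take only $N^{O(1)}$ combinations of values. So there is an $s_0=O(\lambda)$ with the following property. If $c$ has more than $s_0$ nonzero entries, then two distinct $0/1$-vectors supported on these entries agree in all four forms. If $v$ is their difference, then both $(c+v,Q,h,k)$ and $(c-v,Q,h,k)$ are configurations. Call a configuration *simple* if $c$ has at most $s_0$ nonzero entries.

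Suppose a valid family with sum $z$ exists. Among all families with this sum, choose one that maximizes $\sum_i\|c_i\|_2^2$. Apply Theorem 4 to the vectors $(u,\|c\|_2^2)$. This gives another maximizing family, with at most $s=O(D\lambda)$ distinct members. In it, no non-simple configuration occurs twice. Otherwise, replacing $c,c$ by $c+v,c-v$ would increase the objective. Hence $z$ is the sum of

- at most $s$ arbitrary configurations, and
- a nonnegative integer combination of at most $s$ simple configurations.

There are $N^{O(D)}$ configurations, and only $N^{O(D)}$ different sums of at most $s$ of them. Dynamic programming computes all these sums, each with a witnessing list, in time $N^{O(D)}\langle I\rangle^{O(1)}$. There are $2^{O(\lambda^2)}$ simple configurations.

We try every such sum together with every set of at most $s$ simple configurations. This gives $2^{O(D\lambda^3)}=2^{O(N\lambda^7)}$ choices. For each choice, (G1)–(G3) form an MILP. Its integer variables are the at most $s$ multiplicities and the at most $N$ quotients in (G2). By Theorem 5, it can be solved in time $2^{O(D\lambda^2)}\langle I\rangle^{O(1)}$. ∎

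*Proof of Proposition 3.* We run Lemmas 8 and 7 for a list of candidates for $\xi$. Any output fits $\mu$ with error $\alpha+8/N=O(\lambda/N)$.

Suppose some schedule fits $\mu$ with error $3\omega$. Proposition 2 gives a schedule that fits $\mu$ with error $\alpha$, and a $\xi^*\in[1,N]$ with $W_i(\xi^*)\le2\tau$ for all $i$. All loads of this schedule are at most $L+2$. By Lemma 6, it suffices that some candidate $\xi$ satisfies $W_i(\xi)\le T$ for all $i$.

If $L\le\tau$, the single candidate $\xi=1$ works. Otherwise, consider a machine $i$ with load at least $L$. We have
$$W_i(\xi^*)=\sum_{j\in J_i}p_j\min_{0\le k\le N}|\xi^*-k/p_j|\le2\tau .$$
So $|\xi^*-k/p_j|\le2\tau/L$ for some job type $j$ and some $k\in\{0,\dots,N\}$.

Take as candidates all numbers $k/p_j+\ell/L$ with integers $0\le k\le N$ and $|\ell|\le2\tau$, each replaced by the nearest point of $[1,N]$. There are $O(dN\tau)$ of them, and one is within $1/(2L)$ of $\xi^*$. For this candidate, $W_i(\xi)\le2\tau+(L+2)/(2L)\le T$ for all $i$. ∎

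It remains to deal with small jobs and with rich instances.

*Proof of Theorem 3.*

*Small jobs.* Let $\sigma$ be the total load of the jobs smaller than $\delta$. If $\sigma>0$, replace them by $\lfloor\sigma/\delta\rfloor$ placeholders of size $\delta$. Call the resulting proper set $J$, and let $L=p(J)/m$.

Every original schedule gives a schedule of $J$ in which each load changes by at most $\delta$. Indeed, if $\sigma_i$ is the small load on the first $i$ machines, give machine $i$ exactly $\lfloor\sigma_i/\delta\rfloor-\lfloor\sigma_{i-1}/\delta\rfloor$ placeholders.

Conversely, given a schedule of $J$, distribute the small jobs fractionally so that every machine receives the load of its placeholders, plus an equal share of the remainder $\sigma-\delta\lfloor\sigma/\delta\rfloor$. Then apply Lemma 1. Each load changes by at most $2\delta$. So we may work with $J$.

*Testing richness.* For a job set $A$, the function $W_A$ is concave between consecutive numbers $k/p_j$. Its minimum over $[1,N]$ is therefore attained at $1$, at $N$, or at one of these $O(dN)$ numbers. Thus richness can be tested in time polynomial in $N$ and $\langle I\rangle$.

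*Case 1: $J$ is not $(m\kappa^*)$-rich.* For all integers $-N\le k_1\le k_2\le N$, run Proposition 3 on the profile with $\mu_k=m$ for $k_1\le k\le k_2$ and $\mu_k=0$ otherwise. Collect all outputs.

Let $\pi$ be any schedule of $J$. While its envy exceeds $1$, move a job from a most loaded to a least loaded machine. Each move decreases the sum of the squared loads, does not increase $C_{\max}$, and does not decrease $C_{\min}$. In the end, all loads lie in $[L-1,L+1]$. Let $k_1$ and $k_2$ be the labels nearest to the smallest and the largest load. The schedule fits the corresponding profile with error $1/N$. So the output for this profile has all loads in
$$[C_{\min}(\pi)-O(\lambda/N),\;C_{\max}(\pi)+O(\lambda/N)].$$

*Case 2: $J$ is $(m\kappa^*)$-rich.* We construct a schedule with all loads within $O(\lambda/N)$ of $L$. This suffices, since every schedule has $C_{\min}\le L\le C_{\max}$.

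Order the jobs by type. By binary search, find the shortest prefix $A$ that is $(160m\kappa)$-rich. One job contributes at most $1/2$ to $W_A$, and $\kappa^*=320\kappa$. So $A$ is not $(m\kappa^*)$-rich. Let $L_A=p(A)/m\ge160\kappa$.

Split $J\setminus A$ equally among the machines and round with Lemma 1. If $o_i$ denotes the resulting load on machine $i$, then the targets $t_i=L-o_i$ lie in $[L_A-1,L_A+1]$ and have sum $p(A)$. Give machine $i$ the label $k$ for which $L_A+k/N$ is nearest to $t_i$. Let $\mu_k$ count the machines with label $k$.

By Proposition 1, some schedule of $A$ fits $\mu$ with error $2\omega+1/N\le3\omega$. Hence Proposition 3, applied to $A$, returns a schedule that fits $\mu$ with error $O(\lambda/N)$. Since $\sum_k\mu_k=m$, it uses each label $k$ exactly $\mu_k$ times. Combine the schedules of $A$ and $J\setminus A$ by matching equal labels. All loads are then within $O(\lambda/N)$ of $L$.

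*Running time.* Choose $N=\Theta(\varepsilon^{-1}\log(1/\varepsilon))$ so that the total error $O(\lambda/N)$ is at most $\varepsilon/2$. The running time is
$$2^{O(N\lambda^7)}\langle I\rangle^{O(1)}=2^{O(\varepsilon^{-1}\log^8(1/\varepsilon))}\langle I\rangle^{O(1)} .$$
The inequality $xy\le x^2+y^2$ turns this product into the claimed sum. For each objective, the best schedule on the list has additive error at most $\varepsilon p_{\max}$. ∎

## 6 Conclusion and Future Work

On identical machines, an envy of more than $\varepsilon p_{\max}$ can be forced only if the processing times have an approximate common divisor. In that case, some optimal schedule has a small total rounding error on every machine. This structure brings additive approximation down to an exponent nearly linear in $1/\varepsilon$, even with binary multiplicities.

The logarithmic factors remain open. For Theorem 1, the right bound lies between $\log(1/\varepsilon)$ and $\log^2(1/\varepsilon)$. It would also be interesting to match, with additive error, the exponent $O(\varepsilon^{-1}\log(1/\varepsilon))$ known for multiplicative error [12]. Finally, Lemma 5 needs machines of comparable loads, so our proofs do not cover uniform machines with arbitrary speeds.

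## References

1. Bringmann, K., Wellnitz, P.: On near-linear-time algorithms for dense subset sum. SODA (2021)
2. Buchem, M., Rohwedder, L., Vredeveld, T., Wiese, A.: Additive approximation schemes for load balancing problems. ICALP (2021); arXiv:2007.09333
3. Chang, M.-C.: A polynomial bound in Freiman's theorem. Duke Math. J. 113 (2002)
4. Chen, L., Jansen, K., Zhang, G.: On the optimality of exact and approximation algorithms for scheduling problems. J. Comput. Syst. Sci. 96 (2018)
5. Chen, L., Lian, J., Mao, Y., Zhang, G.: From convolution to knapsack approximation. arXiv:2611.22809 (2026)
6. Conlon, D., Fox, J., Pham, H.T.: Subset sums, completeness and colorings. arXiv:2104.14766 (2021)
7. Deshouillers, J.-M., Freiman, G.A.: When subset-sums do not cover all the residues modulo $p$. J. Number Theory 104 (2004)
8. Eisenbrand, F., Shmonin, G.: Carathéodory bounds for integer cones. Oper. Res. Lett. 34 (2006)
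9. Erdős, P., Heilbronn, H.: On the addition of residue classes mod $p$. Acta Arith. 9 (1964)
10. Galil, Z., Margalit, O.: An almost linear-time algorithm for the dense subset-sum problem. SIAM J. Comput. 20 (1991)
11. Goemans, M.X., Rothvoss, T.: Polynomiality for bin packing with a constant number of item types. J. ACM 67 (2020)
12. Jansen, K.: An EPTAS for makespan minimization on uniform machines. arXiv:2612.07761 (2026)
13. Jansen, K., Kahler, K., Zwanger, E.: Exact and approximate high-multiplicity scheduling on identical machines. arXiv:2404.17274 (2024)
14. Jansen, K., Klein, K.-M., Verschae, J.: Closing the gap for makespan scheduling via sparsification techniques. Math. Oper. Res. 45 (2020)
15. Jansen, K., Ohnesorge, F., Schumacher, B.: A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328 (2026)
16. Kannan, R.: Minkowski's convex body theorem and integer programming. Math. Oper. Res. 12 (1987)
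17. Koana, T., Kumabe, S.: High-multiplicity bin packing is FPT. arXiv:2609.16923 (2026)
18. Lenstra, H.W.: Integer programming with a fixed number of variables. Math. Oper. Res. 8 (1983)
19. Mnich, M., Wiese, A.: Scheduling and fixed-parameter tractability. Math. Program. 154 (2015)
20. Nguyen, H.H., Szemerédi, E., Vu, V.H.: Subset sums modulo a prime. Acta Arith. 131 (2008)
21. Olson, J.E.: An addition theorem modulo $p$. J. Combin. Theory 5 (1968)
22. Rohwedder, L.: ETH-tight FPT algorithm for makespan minimization on uniform machines. arXiv:2501.04859 (2025)
23. Rudelson, M., Vershynin, R.: The Littlewood–Offord problem and invertibility of random matrices. Adv. Math. 218 (2008)
24. Stein, E.M., Weiss, N.J.: On the convergence of Poisson integrals. Trans. Amer. Math. Soc. 140 (1969)

## A Omitted Proofs

**Rounding.**

*Proof of Lemma 1.* Let run $G$ consist of $m_G$ machines with the common vector $x_G$. We first look for integers $Y_{Gj}\ge0$ with two properties:

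- $\sum_GY_{Gj}=\sum_Gm_Gx_{Gj}$ for all $j$.
- Each prefix sum of $Y_G$ lies between the floor and the ceiling of the corresponding prefix sum of $m_Gx_G$.

The sets of variables in these constraints form two laminar families, so the constraint matrix is totally unimodular. The vectors $m_Gx_G$ are a fractional solution. Hence an integral solution can be found in polynomial time.

Deal the jobs counted by $Y_G$ cyclically to the machines of $G$, in the order of the types. Fix a prefix, and let $P$ and $\rho$ be its sums in $Y_G$ and $x_G$. Every machine of $G$ receives $\lfloor P/m_G\rfloor$ or $\lceil P/m_G\rceil$ jobs of this prefix. Since $m_G\lfloor\rho\rfloor\le P\le m_G\lceil\rho\rceil$, this number is $\lfloor\rho\rfloor$ or $\lceil\rho\rceil$. Each prefix cuts the run in at most one place, so the run splits into at most $d+1$ runs. The inequality for $f$ follows by summation by parts. ∎

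**A Logarithmic Factor Is Necessary in Theorem 1.**

**Proposition 4.** *There is a constant $c>0$ such that, for arbitrarily small $\varepsilon>0$, some instance with two machines has the following properties. Every schedule has envy above $\varepsilon p_{\max}$, and every $g\in[\varepsilon^2p_{\max},p_{\max}]$ satisfies*
$$\sum_j\operatorname{dist}(p_j,g\mathbb Z)\ge c\,g\log(1/\varepsilon).$$

*Proof.* Let $k$ be large and $\varepsilon=4^{-k}$. Take one job of size $1$, and $k$ jobs whose sizes $p_1,\dots,p_k$ are independent and uniform in $(0,1)$. Each of the $2^k$ partitions has envy at most $\varepsilon$ with probability at most $2\varepsilon$. So with probability at least $1-2^{1-k}$, every schedule has envy above $\varepsilon$.

Put $\gamma=10^{-3}$. For fixed $\xi\ge1$, each $\|\xi p_j\|$ has density at most $4$. Therefore
$$\Pr\Bigl[\sum_{j=1}^k\|\xi p_j\|\le2\gamma k\Bigr]\le\frac{(8\gamma k)^k}{k!}\le(8e\gamma)^k .$$
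Take a union bound over a grid of spacing $\gamma$ in $[1,16^k]$. The total failure probability is $O((128e\gamma)^k)=o(1)$. The sum is $k$-Lipschitz in $\xi$. So with probability $1-o(1)$, it exceeds $\gamma k=(\gamma/2)\log(1/\varepsilon)$ on all of $[1,\varepsilon^{-2}]$.

Both properties are stable under small perturbations of the sizes. We may therefore choose rational sizes and scale them to integers. ∎
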